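# Strongly stable stationary solutions without second derivatives: the index $k$, and a Morse lemma when $\min\{k,n-k\}\ne 2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stationary solutions which remain locally unique and move continuously when a small linear term is added to the objective. For a maximum of finitely many $C^1$ functions on $R^n$, we prove that such a point has an index $k$: its critical groups are those of a nondegenerate quadratic form. If $\min\{k,n-k\}\ne2$, a local homeomorphism transforms the function into this form. Both statements apply to every $C^1$ function with locally injective gradient, even one which is nowhere twice differentiable. The case $\min\{k,n-k\}=2$ is settled only after two squares are added. For programs with $C^1$ data under the Mangasarian-Fromovitz CQ we obtain a stationary index. Under the corresponding restriction on the index, we also obtain a topological normal form, provided that no inequality is active or some inequality multiplier is positive.

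**Key words.** Strongly stable stationary solution, $C^1$ data, stationary index, Morse lemma, injective gradient mapping, iterated local minimization

## 1. Introduction

Strong stability is used in parametric optimization for two reasons. It allows one to follow a stationary solution through a family of problems, and it attaches to this solution an index which describes the local shape of the problem. Continuation methods, multi-level methods and Morse theory rely on both properties. The first is defined by first-order information, whereas the second is traditionally read off from a Hessian matrix. Our aim is to show that the index, and for most values of the index a complete normal form, follow from the first property alone.

We consider the programs

$$P(t):\qquad \min\{f_0(x)-t^Tx \mid x\in M\},\qquad t\in R^n,$$

where $M:=\{x\mid f_i(x)=0,\ i=1,\dots,p;\ f_j(x)\le0,\ j=p+1,\dots,m\}$, and we assume only that

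$$f_0,\dots,f_m\ \text{ are continuously differentiable.}\tag{1.1}$$

A stationary solution $x^0$ of $P(0)$, in the Karush-Kuhn-Tucker sense, is called *strongly stable* if there are an open set $V\ni x^0$, an open ball $T$ around $0$ and a continuous mapping $x(\cdot):T\to V$ such that $x(t)$ is the only stationary solution of $P(t)$ in $V$. Under the Mangasarian-Fromovitz CQ this is strong stability with respect to $\{P(t)\}$ in the sense of Klatte, Kummer and Walzebok [19, Lemma 2.3]. It demands less than Kojima's notion [20], since only linear perturbations occur.

The same definition applies to *critical points* of a locally Lipschitzian function $f$, that is, to solutions of $0\in\partial f(x)$, where $\partial f$ is Clarke's generalized gradient. Then $x(t)$ is the only critical point in $V$ of $f^t(x):=f(x)-t^Tx$. If $f\in C^1$, invariance of domain shows that strong stability is equivalent to injectivity of $Df$ near $x^0$. We shall reduce programs to *max-functions*, by which we mean maxima of finitely many $C^1$ functions.

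For an isolated critical point $x^0$ of $f$, put

$$\Omega_r:=\{x\in B(x^0,r)\mid f(x)<f(x^0)\},\qquad C^j(f,x^0):=\varinjlim_{r\to0}\tilde H^{j-1}(\Omega_r),$$

with $\tilde H^{-1}(\emptyset)=\mathbb Z$. These are the *critical groups*. We say that $x^0$ has *index* $k$ if $C^k=\mathbb Z$ and all other groups vanish. The model is

$$Q_k(y):=-y_1^2-\dots-y_k^2+y_{k+1}^2+\dots+y_n^2 .$$

Our main results are that **every strongly stable critical point of a max-function has an index $k$** (Theorem 3.3), and that **for $\min\{k,n-k\}\ne2$ the function equals $f(x^0)+Q_k$ in suitable continuous local coordinates** (Theorem 4.5).

For $C^2$ data, the stationary index is due to Kojima [20]. Its topological meaning is developed by Jongen, Jonker and Twilt [13], and its behavior under iterated minimization by Jongen, Möbert and Tammer [14]. Normal forms for nondegenerate piecewise smooth functions are given in [1]. Klatte, Kummer and Walzebok [19] derive persistence of strong stability and a principle of iterated local minimization from first-order information, and they give sufficient conditions for strongly stable minimizers with $C^{1,1}$ data. For the later theory of $C^{1,1}$ programs see [18]. A recent first-order study under uniform curvature bounds is [28].

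Injective gradients also occur in the calculus of variations. Ball [2] connected them with strict convexity, which is the case $k=0$. The closest earlier work is that of Guerra and Tione [11]. They show that critical groups are locally constant where the gradient is locally injective, identify these groups at points with a nonsingular Hessian, and thereby prove a conjecture of Šverák. In our setting no such point need exist. For example, $x_1x_2+w(x_1)$ has an injective gradient for every $w\in C^1(R)$.

The paper is organized as follows. Section 2 collects deformation results. In Section 3 we prove a product formula for iterated stationary points and derive the index from it. This argument is an elementary counterpart of the inversion formula for the Fourier-Sato transform [15]. Section 4 contains the Morse lemma. There we use pencils of affine functions, in the manner of Lefschetz, to control fundamental groups. The final passage from a link to the function germ follows an idea of King [16] and uses classification theorems for manifolds. Section 5 returns to programs and discusses special cases and limitations.

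We write $B(x,r)$ for an open ball and $B_r:=B(0,r)$. Two function germs are *equivalent* if a local homeomorphism transforms one into the other. Coefficients are integers unless stated otherwise, and $\check H$ denotes Čech cohomology.

## 2. Deformations near isolated critical points

Let $g$ be locally Lipschitzian on an open set $O\subset R^n$, and suppose that $E:=\{x\in O\mid\alpha\le g(x)\le\beta\}$ contains only finitely many critical points. A *descent field* is a smooth vector field $X$ near $E$ which vanishes at these points and satisfies $\zeta^TX(x)<0$ for all $\zeta\in\partial g(x)$ at the other points of $E$. Such fields are obtained by a partition of unity. We call $E$ a *strip* if $X$ can be chosen so that the orbit segments in $E$ which meet a given compact subset of $E$ lie in a compact subset of $O$.

Along an orbit which crosses a fixed small spherical shell around a critical point, $g$ changes by at least a fixed amount. This gives the usual second deformation lemma; see [4] or the proof of [11, Lemma 4.8].

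**Proposition 2.1:** *Let $E$ be a strip and $\alpha\le c<c'\le\beta$, with no critical value in $(c,c')$. Then motion along the orbits defines a strong deformation retraction onto $\{g\le c\}$ of the set $\{g\le c'\}$ with the critical points of level $c'$ removed. The same holds for $-g$.*

Now let $0$ be an isolated critical point, $g(0)=0$ and $Z:=g^{-1}(0)$. Take a small compact neighborhood $K$ of $0$ in $Z$ and a small $\varepsilon>0$. The *block* $W=W(K,\varepsilon)$ consists of those points with $|g|\le\varepsilon$ which arrive in $K$, possibly in the limit, when moved along their orbits to level $0$. Denote the arrival point by $\pi(x)$, and put

$$N^\pm:=W\cap\{g=\pm\varepsilon\},\qquad U^\pm:=N^\pm\cap\pi^{-1}(0).$$

The shell estimate gives the following standard properties.

(B1) Blocks are compact and form a neighborhood base of $0$, and $\pi$ is continuous. Proposition 2.1 holds in $W$. It still holds if $g$ is changed on a compact subset of $\operatorname{int}W$, provided that the new values lie in $(-\varepsilon,\varepsilon)$ and there are finitely many critical points.

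(B2) The mapping $(\pi,g)$ is a homeomorphism from $W\setminus\pi^{-1}(0)$ onto $(K\setminus\{0\})\times[-\varepsilon,\varepsilon]$. The set $\pi^{-1}(0)$ is the union of the cones over $U^+$ and $U^-$, with common vertex $0$. Moreover, $W\cap\{g<0\}\cong N^-\times[-\varepsilon,0)$.

(B3) Near $U^-$, the level set $L:=\{g=-\varepsilon\}$ is a cross-section of a smooth flow and hence carries the structure of an orientable smooth manifold. As $K$ shrinks, $N^-$ runs through a neighborhood base of $U^-$ in $L$.

Thus the sets $\Omega_r$ and the neighborhoods of $U^-$ in $L$ form equivalent inverse systems up to homotopy. By (B2), the complement of $N^-\cup\pi^{-1}(0)$ in $W$ is a product with a half-open interval, so its cohomology with compact supports vanishes. Consequently

$$C^j(g,0)\cong\tilde{\check H}{}^{j-1}(U^-)\cong\check H^j(W,N^-).\tag{2.1}$$

The last group is the cohomology of the Conley index of $\{0\}$. Hence the known properties of that index [5, 6, 22, 23] take the following form.

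**Proposition 2.2:**

(C1) *The critical groups are the reduced cohomology groups of a finite complex. Their Euler characteristic is the local degree of $-X$.*

(C2) *Let $(\tau,x)\mapsto\partial g_\tau(x)$ be upper semicontinuous for $\tau\in[0,1]$, and let $0$ be the only critical point of each $g_\tau$ in a fixed ball. Then $C^*(g_\tau,0)$ does not depend on $\tau$.*

(C3) *Over a field, the critical groups of $g(x)+h(y)$ are $C^*(g,0)\otimes C^*(h,0)$.*

(C4) *If $g$ has index $k$, then $-g$ has index $n-k$.*

For (C2), one chooses the descent fields by a partition of unity in $(\tau,x)$.

We also need information which cohomology does not provide.

**Condition (S)** for $g$ at an isolated critical point: for each $r>0$ there is $r'>0$ such that every loop in $\Omega_{r'}$ is null-homotopic in $\Omega_r$.

Connectedness is not required. Like the critical groups, (S) is invariant under equivalence of germs.

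**Lemma 2.3:** *Let $E$ be a strip, or a block as in (B1), and let $c$ be a noncritical level. Suppose that $g$ satisfies (S) at all critical points above $c$, and that $-g$ satisfies (S) at all critical points below $c$. Then a loop in $E\cap\{g=c\}$ which is null-homotopic in $E$ is null-homotopic in $E\cap\{g=c\}$.*

**Proof:** Take a singular disk spanning the loop, and push it down to the highest critical level $c_1>c$. Let $z$ be a critical point of level $c_1$. Choose a ball $B(z,r)$ in $\{g>c\}$ without other critical points, and choose $r'$ according to (S).

The preimage of $z$ in the disk has a compact polygonal neighborhood which is mapped into $B(z,r')$. Its outermost boundary curves bound disjoint subdisks covering this preimage. A short motion along the flow takes the images of these curves into $\Omega_{r'}$, so they can be spanned in $B(z,r)\cap\{g\le c_1\}\setminus\{z\}$. After replacing the subdisks, we have a disk which avoids $z$.

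Treat all critical points of level $c_1$ in this way, and push down to the next level by Proposition 2.1. After finitely many steps the disk lies in $\{g\le c\}$. Now apply the same procedure to $-g$. //

## 3. Iterated stationary points and the index

We begin with a version of iterated minimization in which the inner solution may be a saddle point. Differentiability of the marginal function requires proof, because $x(\cdot)$ is merely continuous.

**Theorem 3.1:** *Let $F(x,t)=f(x)+e(x,t)$ near the origin of $R^n\times R^q$, with $f$ locally Lipschitzian and $e\in C^1$. Suppose that, for $t$ in a ball around $0$, the function $F(\cdot,t)$ has exactly one critical point $x(t)$ in a fixed open set. Let $x(\cdot)$ be continuous, $x(0)=0$ and $C^*(F(\cdot,0),0)\ne0$. Then $\varphi(t):=F(x(t),t)$ is of class $C^1$, and*

$$D\varphi(t)=D_te(x(t),t).\tag{3.1}$$

*If $0$ is an isolated critical point of $\varphi$, then over every field*

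$$C^*(F,0)\cong C^*(F(\cdot,0),0)\otimes C^*(\varphi,0).\tag{3.2}$$

**Proof:** By (C2), the critical groups at $x(t)$ are nonzero for all $t$. Hence it suffices to prove (3.1) at $t=0$. After subtracting an affine function of $t$, we may assume $\varphi(0)=0$ and $D_te(0,0)=0$.

Put $g:=F(\cdot,0)$ and let $\eta>0$. Choose a block $W$ for $g$ such that $|F(\cdot,t)-g|\le\eta|t|$ on $W$ for small $t$. Let $\chi$ be a smooth cutoff function which is supported in $\operatorname{int}W$ and equals $1$ near $0$. For small $t$, the function

$$g':=g+\chi\,(F(\cdot,t)-g)$$

has only the critical point $x(t)$ in $W$, with value $\varphi(t)$.

Suppose that $\varphi(t)>\eta|t|$. The flow of $g$ deforms $W$ into $\{g\le0\}\subset\{g'<\varphi(t)\}$, and the flow of $g'$ deforms the latter set into $N^-$. Suppose instead that $\varphi(t)<-\eta|t|$. Then the flow of $g'$ deforms $W$ into $\{g'\le\varphi(t)\}\subset\{g<0\}$, and the flow of $g$ deforms this set into $N^-$. All these deformations fix $N^-$. In both cases $\check H^*(W,N^-)=0$, contrary to (2.1). Thus $|\varphi(t)|\le\eta|t|$ for small $t$, which proves (3.1).

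For (3.2), consider

$$G_\tau(x,t):=F(x,\tau t)-\varphi(\tau t)+\varphi(t),\qquad 0\le\tau\le1 .$$

At a critical point near the origin we have $x=x(\tau t)$. By (3.1), the derivative with respect to $t$ then equals $D\varphi(t)$. So the origin is the only critical point in a fixed ball. Since $G_1=F$ and $G_0=F(x,0)-\varphi(0)+\varphi(t)$, (C2) and (C3) give (3.2). //

The next lemma reduces max-functions to $C^1$ functions for a dense set of parameters.

**Lemma 3.2:** *Let $f=\max_ih_i$ have a strongly stable critical point. For $t$ in a dense subset of $T$, the germ of $f^t$ at $x(t)$ is equivalent to a germ of a $C^1$ function with injective gradient at a critical point.*

**Proof:** For an index set $J$, let $T_J$ be the set of all $t$ with the following properties: the functions $h_j$, $j\in J$, are active at $x(t)$; their gradients there are affinely independent; and $t$ lies in the relative interior of the convex hull of these gradients. The finitely many sets $T_J$ are locally closed, and they cover $T$ by Carathéodory's theorem. Hence the union of their interiors is dense. Take a point of $\operatorname{int}T_J$ and normalize it to $0$, with $x(0)=0$ and $f(0)=0$.

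Near $0$, the set $M_J$ on which all $h_j$, $j\in J$, agree is a $C^1$ manifold of dimension $n+1-|J|$. Let $\lambda(t)$ be the barycentric coordinates of $t$. The continuous injection $t\mapsto(x(t),\lambda(t))$ takes values in the product of $M_J$ with an open simplex, which is an $n$-manifold. By invariance of domain, it covers a neighborhood of $(0,\lambda(0))$. Therefore, for $x\in M_J$ near $0$ and $\lambda$ near $\lambda(0)$,

$$f(x)=h_j(x)\quad(j\in J),\qquad x=x\Big(\sum_{j\in J}\lambda_jDh_j(x)\Big).\tag{3.3}$$

Use tangential and normal coordinates $(y,z)$ at $0$, and write $M_J$ as $z=w(y)$. Put $h(y):=f(y,w(y))$. Then $h\in C^1$ and $Dh(0)=0$. If $Dh(y)=q$, then $(q,0)-Dh_j(y,w(y))$ annihilates the tangent space of $M_J$. So $(q,0)$ is an affine combination of the gradients $Dh_j(y,w(y))$, with coefficients near $\lambda(0)$. By (3.3), $q$ determines $y$. Thus $Dh$ is injective.

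The convex hull of the $Dh_j(0)$, $j\in J$, is a neighborhood of $0$ in the normal space. Hence, near $0$ and for some $c>0$,

$$G(y,z):=f(y,w(y)+z)-h(y)\ge c|z|.$$

If $h_i$ is active at $(y,w(y)+z)$, then $h_i(y,w(y)+z)-h_i(y,w(y))\ge c|z|$. By continuity of $Dh_i$, this gives $z^TD_zh_i\ge c|z|/2$ at that point. So $G$ increases strictly along rays in $z$, and $(y,z)\mapsto(y,\sqrt G\,z/|z|)$, extended by the identity for $z=0$, is a local homeomorphism. In the new coordinates $f=h(y)+|z|^2$. //

**Theorem 3.3:** *Let $x^0$ be a strongly stable critical point of a max-function $f$. Then $x^0$ has an index $k\in\{0,\dots,n\}$, and $x(t)$ has the same index for $f^t$ for all $t\in T$. Moreover, $\varphi(t):=f^t(x(t))$ is of class $C^1$, with $D\varphi(t)=-x(t)$.*

**Proof:** By (C2), the critical groups do not depend on $t$. By Lemma 3.2, it suffices to compute them when $f\in C^1$, $x^0=0$ and $Df$ is injective.

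In this case $Df$ has local degree $\pm1$, so $C^*(f,0)\ne0$ by (C1). Apply Theorem 3.1 to $F(x,t)=f(x)-t^Tx$. We obtain $D\varphi(t)=-x(t)$, which vanishes only at $t=0$. Each function $\tau f(x)-t^Tx$, $0\le\tau\le1$, has the origin as its only critical point. By (C2), $F$ has the critical groups of the nondegenerate form $-t^Tx$.

Thus, over every field, the product in (3.2) has total dimension one. The same is then true of $C^*(f,0)$. By (C1) and the universal coefficient theorem, the integral groups consist of a single copy of $\mathbb Z$.

Finally, the assertion on $\varphi$ for a general max-function now follows from Theorem 3.1. //

## 4. The Morse lemma

Throughout this section, $f$ is a max-function with a strongly stable critical point $0$ of index $k$, and $f(0)=0$. The following technical lemma will be used both for the sets $\Omega_r$ and for the zero level of $f$.

Suppose that $a,b\in R^n$ satisfy

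$$a^Tb=1,\qquad \zeta^Tb=0\quad\text{for all }\zeta\in\partial f(0).\tag{4.1}$$

Fix a small $r>0$ and a smooth function $\chi\ge0$ which is supported in $B_r$ and equals $1$ on $B_{r/2}$. For $\delta,\theta\ge0$ put

$$v(x):=\chi(x)(a^Tx-\delta),\qquad O:=\{v>0\},\qquad g:=\frac{f+\theta}{v}\ \text{ on }O,$$

$$\psi(s):=\varphi(sa)+s\delta+\theta .$$

On $B_{r/2}$, the level sets of $g$ are obtained by intersecting the graph of $f$ with a pencil of hyperplanes.

**Lemma 4.1:** *For each sufficiently small $\sigma>0$ there is $\rho>0$ such that the following holds for all $\delta,\theta\in[0,\rho]$.*

*(1) If $\psi$ and $\psi'$ have no common zero in $[-\sigma,\sigma]$, then $E:=\{|g|\le\sigma\}$ is a strip. Each critical point in $E$ has the form $x(sa)$ with $\psi(s)=0$. Near this point,*
$$g-s=\big(f^{sa}-\varphi(sa)\big)/v .$$

*(2) The set $B_\rho\cap\{a^Tx>\delta\}$ can be contracted in $O$ so that, along the track of each point $x$, the values of $g$ remain in the convex hull of $[-\sigma,\sigma]\cup\{g(x)\}$.*

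**Proof:** We have $\partial g=(\partial f-g\,Dv)/v$. On the shell $r/2\le|x|\le r$, the sets $\partial f(x)$ are bounded away from $0$. Hence, for small $\sigma$, the conditions $|s|\le\sigma$, $|x|\le r$ and $sDv(x)\in\partial f(x)$ force $x\in B_{r/2}$ and $x=x(sa)$. At this point, Theorem 3.3 gives

$$\psi(s)=f(x)+\theta-sv(x),\qquad\psi'(s)=-v(x).\tag{4.10}$$

This proves the description of the critical points. They are finite in number, since all zeros of $\psi$ are simple.

We claim that, for some $c>0$,

$$\operatorname{dist}\big(0,\partial f(x)-g(x)Dv(x)\big)\ge2c\qquad\text{whenever }x\in E,\ v(x)\le c .$$

Otherwise a passage to the limit gives $x$ and $s$ with $v(x)=0$, $f(x)+\theta=0$ and $sDv(x)\in\partial f(x)$. By (4.10), $s$ would be a common zero of $\psi$ and $\psi'$.

We may therefore choose a descent field with $|X|\le1$ whose orbits satisfy $\dot g\le-c/v$ in $E\cap\{v\le c\}$. Since $\dot v$ is bounded, the variation of $\log v$ there is at most a constant times the variation of $g$. The latter is at most $2\sigma$. Thus orbit segments which meet a compact subset of $E$ stay in a set $\{v\ge c'\}$ with $c'>0$, which is compact in $O$. This proves (1).

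By (4.1), we can choose $R>0$ such that $B_{2R|b|}\subset B_{r/2}$ and $|\zeta^Tb|\le\sigma/2$ for all generalized gradients $\zeta$ on $B_{2R|b|}$. Let $\rho$ be small compared with $R$. First move $x$ along $x+\tau b$, $0\le\tau\le R$. The value $g(x+\tau b)$ is a weighted mean of $g(x)$ and $(f(x+\tau b)-f(x))/\tau$, and the latter number lies in $[-\sigma/2,\sigma/2]$. Then move $x+Rb$ linearly to $Rb$. During this motion,

$$|f+\theta|\le\sigma R/2+C\rho,\qquad v\ge R-C\rho ,$$

with $C$ independent of $\rho$. So $|g|\le\sigma$ if $\rho$ is small enough. //

**Proposition 4.2:** *If $k\ne2$, then $f^t$ satisfies (S) at $x(t)$ for all $t\in T$. If $n-k\ne2$, the same holds for $-f^t$.*

**Proof:** *Step 1: it suffices to find a dense set of parameters with (S).* This step applies to both signs. Suppose that there is such a set, and normalize the parameter under consideration to $0$. Given $r$, choose a block $W\subset B_r$ and a ball $B_{r'}\subset W$. Every loop in $\Omega_{r'}$ is homotopic in $\Omega_r$ to a loop in $N^-$, and this loop is null-homotopic in $W$.

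Choose a small $t$ from the dense set and a cutoff function $\chi$ as in the proof of Theorem 3.1. The function $f-\chi\,t^Tx$ has a single critical point in $W$, and it satisfies (S) there. By Lemma 2.3, the loop is null-homotopic in $N^-\subset\Omega_r$.

In view of Step 1, Lemma 3.2 and (C4), it remains to prove the first assertion for $f\in C^1$ and a dense set of parameters.

*Step 2: choice of the parameter.* Consider any open ball in $T$. If $\varphi$ is concave on it, then $x(\cdot)=-D\varphi$ and its inverse $Df$ are monotone. In this case $f$ is locally convex at the corresponding points, the sets $\Omega_r$ are empty for small $r$, and (S) holds.

Otherwise, $\varphi$ lies strictly below its chord somewhere on a segment in this ball. Take a point of the segment at which the difference between $\varphi$ and the chord is minimal, and normalize it to $0$. If $a$ is the direction of the segment, then

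$$\varphi(sa)\ge0\qquad\text{for all small }|s|.\tag{4.11}$$

*Step 3: contraction of the two halves.* Put $H:=\{a^Tx=0\}$ and $\Omega_r^\pm:=\Omega_r\cap\{\pm a^Tx\ge0\}$. Apply Lemma 4.1 with $b=a/|a|^2$ and $\delta=0$. A compact subset of $\Omega^+_\rho$ can be shifted slightly into $\Omega_\rho\cap\{a^Tx>0\}$. Choose $\theta>0$ so small that $f+\theta<0$ on the shifted set.

By (4.11), $\psi$ has no zero. So $\{g\le\sigma\}$ retracts onto $\{g\le0\}\subset\Omega_r^+$. Together with part (2) of the lemma, this shows that every compact subset of $\Omega_\rho^+$ is contractible in $\Omega_r^+$. The same argument works for the other half.

*Step 4: contraction of loops.* Since $k\ne2$, (2.1) gives $\check H^1(U^-;\mathbb Q)=0$. Compact manifold neighborhoods of $U^-$ have finite-dimensional cohomology. Hence, given $r_0$, we can choose $r_0>r_1>r_2>r_3$ such that:

- compact subsets of $\Omega^\pm_{r_1}$ contract in $\Omega^\pm_{r_0}$;
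- the map $H_1(\Omega_{r_2};\mathbb Q)\to H_1(\Omega_{r_1};\mathbb Q)$ is zero;
- compact subsets of $\Omega^\pm_{r_3}$ contract in $\Omega^\pm_{r_2}$.

Any two points of $\Omega_{r_3}\cap H$ are joined by a path in $\Omega_{r_2}^+$ and by a path in $\Omega_{r_2}^-$. The resulting loop is rationally null-homologous in $\Omega_{r_1}$. By the Mayer-Vietoris sequence, the two points lie in one component of $\Omega_{r_1}\cap H$. Consequently, every polygonal loop in $\Omega_{r_3}$ is homotopic to a product of loops, each lying in $\Omega_{r_1}^+$ or in $\Omega_{r_1}^-$. It is therefore null-homotopic in $\Omega_{r_0}$. //

The essential remaining point concerns the punctured critical level $Z^\circ:=f^{-1}(0)\setminus\{0\}$.

**Proposition 4.3:** *Let $n\ge4$ and $\min\{k,n-k\}\notin\{0,2\}$. For each $r>0$ there is $r'>0$ such that every loop in $Z^\circ\cap B_{r'}$ is null-homotopic in $Z^\circ\cap B_r$.*

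**Proof:** Neither $k$ nor $n-k$ equals $2$, so both parts of Proposition 4.2 apply.

*Step 1: choice of a hyperplane.* Suppose that $\partial f(0)$ spans $R^n$. Then it has interior points $t$ arbitrarily near $0$. For these, $0$ is a strict local minimizer of $f^t$, which gives $k=0$. Hence there is $b\ne0$ orthogonal to $\partial f(0)$.

By Theorem 3.3, the set $\{t\mid\varphi(t)=0,\ x(t)\ne0\}$ is a $C^1$ hypersurface with normal $x(t)$. Its radial projection to $S^{n-1}$ is a $C^1$ mapping between manifolds of equal dimension, so Sard's theorem applies. Choose $a$ with $a^Tb=1$ such that $\pm a/|a|$ are regular values, and put $H:=\{a^Tx=0\}$. Then

$$\partial f(x)\cap Ra=\emptyset\qquad\text{for all }x\in Z^\circ\cap H\text{ near }0,\tag{4.12}$$

where $Ra$ is the line spanned by $a$. Indeed, suppose that $sa\in\partial f(x)$. Multiplication by $b$ shows that $s$ is small. Hence $x=x(sa)$, $s\ne0$, $\varphi(sa)=0$ and $a^Tx(sa)=0$. Thus $sa$ is a critical point of the radial projection, which is impossible.

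*Step 2: loops on one side of $H$.* Take $\sigma,\rho$ from Lemma 4.1 and a loop in $Z^\circ\cap B_\rho\cap\{a^Tx>0\}$. Put $\theta=0$. Choose $\delta\in(0,\rho)$ below the minimum of $a^Tx$ on the loop, such that $-\delta$ is a regular value of the $C^1$ function $\varphi(sa)/s$, $s\ne0$. Since $\psi'(0)=\delta$, the functions $\psi$ and $\psi'$ have no common zero.

The loop lies in the level $\{g=0\}$, which is noncritical because $0\notin O$. It is null-homotopic in $E$ by Lemma 4.1(2). By Lemma 4.1(1) and Proposition 4.2, both $g$ and $-g$ satisfy (S) at all critical points in $E$. Lemma 2.3 now contracts the loop in $\{g=0\}\subset Z^\circ\cap B_r$. After decreasing $\rho$ if necessary, the same holds on the other side of $H$.

*Step 3: factorization through a free group.* By (4.12) and separation, there is a smooth field near $Z^\circ\cap H$ which is parallel to $H$ and along which $f$ strictly increases. A point of $Z^\circ$ near $H$ can be moved a little in direction $\pm b$ and then returned to $Z^\circ$ along this field. We let the size of the motion be a small continuous function, supported near $H$ and positive on $H$. This gives two open sets covering $Z^\circ\cap B_{\rho/2}$, each of which can be deformed within $Z^\circ\cap B_\rho$ to one side of $H$.

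By Step 2, all loops in either of these sets are null-homotopic in $Z^\circ\cap B_r$. Let $Y$ be any connected open subset of $Z^\circ\cap B_{\rho/2}$. By van Kampen's theorem, the homomorphism

$$\pi_1(Y)\to\pi_1(Z^\circ\cap B_r)\tag{4.13}$$

factors through the fundamental group of the graph which records the components of the two covering sets in $Y$ and of their intersection. This group is free.

*Step 4: a perfect subgroup.* Take whichever of $\pm f$ has index $\kappa:=\min\{k,n-k\}$, and form $L$ and $U:=U^-$ for it. Note that $1\le\kappa\le n-3$. Let $A$ be an open neighborhood of $U$ in $L$ with $\pi(A)\subset B_{\rho/2}$. We identify $A\setminus U$ with an open subset of $Z^\circ$ by (B2), and treat each component of $A$ separately.

By (S), there is a smaller neighborhood $A'$ of $U$ whose loops are null-homotopic in $A$. Thus, in the universal cover $\tilde A$, the preimage $\tilde U$ consists of separate copies of $U\cap A$. Excision and duality give

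$$H_j(\tilde A,\tilde A\setminus\tilde U)\cong\bigoplus\check H^{n-1-j}(U\cap A)=0\qquad(j\le2),$$

since $U$ has no cohomology in degrees $\ge\kappa$. Hence $\tilde A\setminus\tilde U$ is connected and has trivial first homology. Its fundamental group is the kernel of $\pi_1(A\setminus U)\to\pi_1(A)$, so this kernel is perfect.

A perfect group has trivial image in every free group. Therefore (4.13), with $Y=A\setminus U$, annihilates the kernel. The kernel contains all loops in $A'\setminus U$, and this set is a punctured neighborhood of $0$ in the zero level. //

We now recall the results from manifold topology which convert this information into coordinates.

**Proposition 4.4:**

(T1) *A closed topological manifold which is homotopy equivalent to a sphere is homeomorphic to it. A compact simply connected topological h-cobordism of dimension at least $5$ is a product. A bicollared sphere of codimension one in $S^d$ bounds balls, and the region between two disjoint such spheres is $S^{d-1}\times[0,1]$.* See [7, 9, 10, 17, 25].

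(T2) *Let a smooth manifold of dimension at least $5$ have compact boundary, finitely generated homology and one end, and let it be simply connected at infinity. Then the end has a closed neighborhood homeomorphic to $Y\times(0,1]$, where $Y$ is a closed simply connected topological manifold.* See [3, 27], and [10, 26] for dimension $5$.

(T3) *Let $U$ be a continuum with trivial reduced Čech cohomology in a smooth $d$-manifold. Suppose that each neighborhood $A$ of $U$ contains a neighborhood $A'$ whose loops are null-homotopic in $A$. If $d\ge3$, suppose also that loops in $A'\setminus U$ are null-homotopic in $A\setminus U$. Then $U$ is cellular. In particular, it has arbitrarily small closed neighborhoods $N\cong D^d$ with $N\setminus U\cong S^{d-1}\times(0,1]$.* This is the cellularity criterion; see [7, 21, 24], with [9] for $d=4$ and [25] for $d=3$.

(T4) *For $l\ge2$ and $d\ge2l+1$, every smooth embedding of $S^l$ in $S^d$ is isotopic to the standard one.* See [12].

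**Theorem 4.5:** *Let $x^0$ be a strongly stable critical point of index $k$ of a max-function $f$ on $R^n$, and suppose that $\min\{k,n-k\}\ne2$. Then there is a homeomorphism $\Phi$ from a neighborhood of $0$ onto a neighborhood of $x^0$, with $\Phi(0)=x^0$, such that*

$$f(\Phi(y))=f(x^0)+Q_k(y).$$

**Proof:** Normalize $x^0=0$ and $f(0)=0$. Let $g$ be whichever of $\pm f$ has index $\kappa=\min\{k,n-k\}$. We show that $g$ is equivalent to $Q_\kappa$. Form $L$ and $U=U^-$ for $g$.

*Step 1: a collar in the zero level.* We find a block $W(K,\varepsilon)$ with

$$K\setminus\{0\}\cong Y\times(0,1],\tag{4.14}$$

where $Y$ is a closed manifold, possibly empty.

If $\kappa=0$, then $0$ is a strict local minimizer of $g$, and we take $K=\{0\}$.

If $\kappa=1$, then by (2.1) $U$ has two components, both acyclic. Proposition 4.2 and, for $n\ge4$, Proposition 4.3 allow us to apply (T3) to each of them. We obtain a neighborhood $N^-$ of $U$ which consists of two balls, and we put $K:=\pi(N^-)$.

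If $\kappa\ge3$, then $\dim L\ge5$ and $U$ is connected. Let $A$ be a compact connected smooth manifold neighborhood of $U$. By (2.1) and duality, $A\setminus U$ has finitely generated homology and one end. It is simply connected at infinity by Proposition 4.3. Let $N^-$ be the union of $U$ and the collar given by (T2), and put $K:=\pi(N^-)$. The manifold $N^-$ deformation retracts onto arbitrarily small neighborhoods of $U$. By (S) and (2.1), it is simply connected and has the cohomology of $S^{\kappa-1}$. Hence it is homotopy equivalent to $S^{\kappa-1}$.

*Step 2: the function is a cone.* By (B2) and (4.14), both $N^+$ and $N^-$ are compact manifolds with boundary $Y$, and

$$\Sigma:=\partial W=N^-\cup(Y\times[-\varepsilon,\varepsilon])\cup N^+$$

is a closed manifold. Let $\ell(x)$ be the collar coordinate of $\pi(x)$ in (4.14), with $\ell=0$ on $\pi^{-1}(0)$. For $0<\lambda\le1$, define homeomorphisms

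$$h_\lambda:N^\pm\to N^\pm\cap\{\ell\le\lambda\}$$

as the identity on $\{\ell\le\lambda/2\}$ and, on the remaining collar, by the increasing affine mapping $[\lambda/2,1]\to[\lambda/2,\lambda]$.

For $x\in N^\pm$, let $\Theta(x,\lambda)$ be the point of level $\pm\lambda\varepsilon$ on the orbit through $h_\lambda(x)$. For $x=(y,c)\in Y\times[-\varepsilon,\varepsilon]$, let it be the point of level $\lambda c$ on the orbit through $(y,\lambda)\in K$. These definitions agree where both apply. The mapping $\Theta$ is continuous, and $\Theta(\cdot,\lambda)$ is a bijection from $\Sigma$ onto the set where $\max\{\ell,|g|/\varepsilon\}=\lambda$. These sets shrink to $0$ as $\lambda\to0$. Thus $\Theta$ extends to a homeomorphism from the cone over $\Sigma$ onto $W$, and

$$g(\Theta(x,\lambda))=\lambda g(x).$$

It follows that the germ of $g$ is determined, up to equivalence, by the decomposition $N^-\cup_YN^+\cong\Sigma$. Since a neighborhood of $0$ in $R^n$ is a cone over $\Sigma$, this manifold is homotopy equivalent to $S^{n-1}$. By (T1), we may identify $N^-\cup_YN^+$ with $S^{n-1}$.

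*Step 3: the decomposition is standard.* For $\kappa=0$ there is nothing to prove. For $\kappa=1$, the set $N^-$ consists of two disjoint balls with bicollared boundaries. By (T1), some homeomorphism of $S^{n-1}$ takes them to two polar caps.

Let $\kappa\ge3$. Since $n-1\ge2\kappa-1$, general position gives a smoothly embedded sphere $S^{\kappa-1}\subset\operatorname{int}N^-$ whose inclusion into $N^-$ is a homotopy equivalence. It is unknotted in $S^{n-1}$ by (T4). Let $N_0\cong S^{\kappa-1}\times D^{n-\kappa}$ be a small tubular neighborhood of it.

The manifold $N^-\setminus\operatorname{int}N_0$ is simply connected, because the sphere has codimension at least $3$. Its two boundary components are simply connected, and its homology relative to $\partial N_0$ vanishes by excision. It is therefore an h-cobordism, and a product by (T1). Using a collar of $Y$ in $N^+$, we obtain a homeomorphism of $S^{n-1}$ which takes $N^-$ to $N_0$.

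In all cases the decomposition depends only on $n$ and $\kappa$. The same argument applies to $Q_\kappa$, so Step 2 shows that $g$ and $Q_\kappa$ are equivalent. //

## 5. Nonlinear programs and a discussion of special cases

**5.1.** For a program, we define the critical groups as before, with $\Omega_r:=\{x\in M\cap B(x^0,r)\mid f_0(x)<f_0(x^0)\}$. Neither linear independence of the active gradients nor uniqueness of multipliers is needed in the following result.

**Theorem 5.1:** *Assume (1.1). Let $x^0$ be a strongly stable stationary solution of $P(0)$ which satisfies the Mangasarian-Fromovitz CQ, and put $d:=n-p$.*

*(1) The point $x^0$ has an index $k$. It is a local minimizer if and only if $k=0$.*

*(2) If no inequality is active and $\min\{k,d-k\}\ne2$, then $M$ has continuous local coordinates $y\in R^d$, centered at $x^0$, in which $f_0=f_0(x^0)+Q_k(y)$.*

*(3) If some multiplier vector has a positive component belonging to an inequality, and $\min\{k,d-1-k\}\ne2$, then $M$ has continuous local coordinates $(y,\eta)\in R^{d-1}\times[0,\infty)$, centered at $x^0$, in which $f_0=f_0(x^0)+Q_k(y)+\eta$.*

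**Proof:** Drop the inactive inequalities. Use the implicit function theorem to eliminate $p$ variables by means of the equations, and retain only linear perturbations in the remaining $d$ variables. Strong stability and the CQ are preserved. If no inequality remains, Theorems 3.3 and 4.5 apply directly.

Otherwise, choose linear coordinates $(y,\xi)$ in which the $\xi$-axis is a Mangasarian-Fromovitz direction. Locally the inequalities become $\xi\ge\omega_j(y)$ with $\omega_j\in C^1$. Put $\omega:=\max_j\omega_j$. The multipliers of these inequalities have sum $D_\xi f_0(x^0)$.

Suppose that this sum is positive. Then $f_0$ increases in $\xi$, so

$$h(y):=f_0(y,\omega(y))=\max_jf_0(y,\omega_j(y))$$

is a max-function. For small $q$, the nearby stationary solutions under the perturbation $(q,0)$ are exactly the points $(y,\omega(y))$ with $q\in\partial h(y)$. Hence $h$ has a strongly stable critical point. The mapping $(y,\xi)\mapsto(y,\eta)$, where $\eta:=f_0(y,\xi)-h(y)$, is a local homeomorphism from $M$ onto a half-space, and $f_0=h(y)+\eta$. Decreasing $\eta$ to $0$ shows that the program and $h$ have the same critical groups. Theorems 3.3 and 4.5 give the index and (3).

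If the sum is zero, then $Df_0(x^0)=0$. Consider the max-function

$$F(y,\xi):=f_0(y,\xi)+\max\{0,\omega(y)-\xi\}.$$

At infeasible points near $x^0$, every element of $\partial F$ has $\xi$-component near $-1$. At feasible points near $x^0$, a small vector $t$ lies in $\partial F$ exactly when the point is stationary for $P(t)$, because the sum of the multipliers is small. Thus $x^0$ is strongly stable for $F$. Raising $\xi$ to $\max\{\xi,\omega(y)\}$ does not increase $F$, so $F$ and the program have the same critical groups. Again Theorem 3.3 gives the index.

Finally, $C^0\ne0$ holds exactly when $\Omega_r$ is empty for small $r$. //

**5.2.** The unconstrained case can be stated without reference to perturbations.

**Corollary 5.2:** *Let $f\in C^1(O)$, where $O\subset R^n$ is open and connected, and let $Df$ be locally injective. Then there is one integer $k$ such that, for every $z\in O$, the function*

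$$x\mapsto f(x)-f(z)-Df(z)^T(x-z)$$

*has index $k$ at $z$. If $\min\{k,n-k\}\ne2$, in particular if $n\le3$, all these germs are equivalent to $Q_k$.*

This follows from Theorems 3.3 and 4.5. Wherever $Df$ has a nonsingular derivative, $k$ is the number of its negative eigenvalues. To see this, apply (C2) to the linear homotopy between the displayed function and its quadratic Taylor polynomial.

**5.3.** Next we consider iterated minimization without constraints. Let $F\in C^1$ near the origin of $R^n\times R^q$, with $DF(0)=0$. Suppose that $DF$ is injective, and that $D_xF(\cdot,t)$ is injective on a fixed neighborhood for each small $t$.

Invariance of domain, applied to $(x,t)\mapsto(D_xF,t)$, gives a continuous branch $x(t)$ of critical points. By Theorems 3.3 and 3.1, the marginal function $\varphi$ is of class $C^1$, and $DF(x(t),t)=(0,D\varphi(t))$. Hence $D\varphi$ is injective as well, and (3.2) yields

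$$\operatorname{ind}F=\operatorname{ind}F(\cdot,0)+\operatorname{ind}\varphi .$$

This is the index formula of [14], here for unconstrained problems and without second derivatives.

**5.4.** Theorems 3.3 and 4.5 fail for general Lipschitzian functions. The function $r\cos3\vartheta$, in polar coordinates on $R^2$, has a strongly stable critical point with $x(t)=0$ for all small $t$, but $C^1=\mathbb Z^2$. Also, the coordinates in Theorem 4.5 cannot be required to be bi-Lipschitzian, as $f(x)=x^4$ shows.

**5.5.** Two questions are not answered here. First, we neither prove nor disprove Theorem 4.5 for $\min\{k,n-k\}=2$. In this case one of the sets $U^\pm$ has the cohomology of a circle, and (S) fails even for $Q_k$ or $-Q_k$. However, the function $f(x)+\xi^2-\eta^2$ on $R^{n+2}$ is then strongly stable, with index $k+1\ge3$ and $n+2-(k+1)\ge3$. So it is equivalent to $f(x^0)+Q_{k+1}$.

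Second, if inequalities are active but all their multipliers vanish, Theorem 5.1 provides the index but no normal form on $M$.
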